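# Backward Generalization Error of Nonconvex-Concave Stochastic Minimax Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The known uniform convergence bound for the primal gradient of a nonconvex-concave (NC-C) stochastic minimax problem is independent of the dual dimension, but decays only as $n^{-1/4}$. This rate already occurs with a scalar dual variable, where it reflects ill-conditioning rather than overfitting. We isolate overfitting through the *backward generalization error*: the size of the smallest linear perturbation of the population objective that makes an empirical primal subgradient exact. For primal dimension $d$ and any dual dimension, we prove that this error is uniformly $\mathcal O(n^{-3/8}+\sqrt{d\log n/n})$. Both terms are necessary, up to the logarithm. As a consequence, $\tilde\Theta(d\epsilon^{-2}+\epsilon^{-8/3})$ samples are necessary and sufficient for all stationary points of the empirical primal function to be $\epsilon$-game-stationary for the population. The $n^{-3/8}$ term persists even when the two players do not interact in the population objective.

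## 1 Introduction

We study the *population minimax problem*

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ F(x,y)\triangleq\mathbb E_{\xi\sim P}[f(x,y;\xi)].\tag{1}$$

Here $\mathcal X\subset\mathbb R^d$ and $\mathcal Y\subset\mathbb R^{d'}$ are compact and convex, and $f$ is smooth, concave in $y$, and possibly nonconvex in $x$. Given an i.i.d. dataset $S=(\xi_1,\dots,\xi_n)$, one solves the *empirical minimax problem*

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ F_S(x,y)\triangleq\frac1n\sum_{i=1}^nf(x,y;\xi_i).\tag{2}$$

The corresponding primal functions are $\Phi=\max_yF(\cdot,y)$ and $\Phi_S=\max_yF_S(\cdot,y)$.

Zhang, Hu, Zhang and He (2022) proved that the gradients of the Moreau envelopes of $\Phi$ and $\Phi_S$ are uniformly within $\tilde{\mathcal O}((d/n)^{1/4})$ of each other. Their bound does not involve $d'$, although an empirical maximizer can overfit completely when $d'$ is large (Shalev-Shwartz et al., 2009; Feldman, 2016).

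The exponent $1/4$ does not come from overfitting. Take $\mathcal X=\mathcal Y=[-1,1]$ and $f=y(n^{-1/4}x+\xi)$, where $\xi$ is a random sign with sample mean $\bar\xi$. Then $\Phi(x)=n^{-1/4}|x|$ and $\Phi_S(x)=|n^{-1/4}x+\bar\xi|$, and their proximal points at $0$ differ by order $n^{-1/4}$. Yet $F_S=F+\bar\xi y$ is simply the population objective with a linear *tilt* of size $n^{-1/2}$, which an ill-conditioned problem amplifies. This suggests the following question:

> *Is every empirical primal gradient the exact primal gradient of a slightly tilted population problem, and does a high-dimensional maximizer force a larger tilt?*

We call the smallest sufficient tilt the *backward generalization error* $\mathrm{BE}(S)$. It controls the population game-stationarity residual $\mathrm{GS}$ at the output $\mathcal A_x(S)$ of any algorithm (Section 2 gives the definitions):

$$\mathrm{GS}(\mathcal A_x(S))\le3\underbrace{\|\nabla\Phi_S^\lambda(\mathcal A_x(S))\|}_{\text{optimization error}}+\underbrace{\mathrm{BE}(S)}_{\text{backward error}}.\tag{3}$$

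In fixed dimensions, $\mathrm{BE}(S)$ is $\tilde{\mathcal O}(n^{-1/2})$, because the empirical maximizer exactly maximizes a slightly tilted population objective. For large $d'$ this fails, and a different dual point has to be constructed.

### 1.1 Contributions

- We prove that $\mathrm{BE}(S)=\mathcal O(n^{-3/8}+\sqrt{d\log n/n})$ for every dual dimension (Theorem 1). This gives an algorithm-agnostic guarantee for game stationarity that is polynomially better than the $d'$-free guarantees available from existing tools (Table 1). For well-conditioned population problems, it also improves the rate of Zhang et al. (2022) in their own measurement.
- We prove a matching lower bound (Theorem 2). In the hard instance, $d=1$ and the population objective is a function of $x$ plus a function of $y$. A high-dimensional maximizer therefore has a real statistical cost, whose worst-case order is exactly $n^{-3/8}$.

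| Approach | $\mathrm{GS}$ at empirical stationary points | Sample size |
|---|---|---|
| Moreau envelopes (Zhang et al., 2022) | $(d/n)^{1/4}$ | $d\epsilon^{-4}$ |
| Uniform convergence of $\nabla F_S$ (as in Mei et al., 2018) | $\sqrt{(d+d')/n}$ | $(d+d')\epsilon^{-2}$ |
| Regularization and uniform stability (Section 4.2) | $(d/n)^{1/3}$ | $d\epsilon^{-3}$ |
| **Theorems 1 and 2 (tight)** | $\sqrt{d/n}+n^{-3/8}$ | $d\epsilon^{-2}+\epsilon^{-8/3}$ |

*Table 1: Guarantees for NC-C problems with $d\le n$, up to logarithmic factors.*

### 1.2 Literature Review

**Nonconvex Minimax Optimization.** The two standard targets are stationarity of the primal function (Lin et al., 2020) and the weaker game stationarity, also called first-order Nash equilibrium (Nouiehed et al., 2019). Pan et al. (2026) give recent oracle complexity results for both. We study the statistical error of (2), however it is solved.

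**Uniform Convergence.** Mei et al. (2018) and Davis and Drusvyatskiy (2022) treat gradients and subgradients in minimization. The closest work is Zhang et al. (2022), whose strongly concave (NC-SC) bound was localized by Zhu et al. (2024). Both papers bound the forward error, that is, the distance between empirical and population gradients. Backward error is a classical notion in numerical analysis (Higham, 2002). Viewing sampling noise as a linear perturbation underlies the fixed-dimensional asymptotics of King and Rockafellar (1993).

**Stability and Overfitting.** Farnia and Ozdaglar (2021) and Ozdaglar et al. (2022) give stability bounds for minimax learners. Lei (2023) connects stability to gradient generalization, and Nguyen-Cung and Nguyen (2026) prove sharp tail bounds under uniform stability. Burla and Livni (2026), building on Feldman (2016), show that all empirical minimizers of a nonsmooth convex problem can overfit. Our lower bound borrows their division of the variable into a block that reads the sample and a block that stores a code for it.

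## 2 Problem Setting

**Notations.** Norms are Euclidean. We write $\mathcal N_{\mathcal Y}(y)$ for the normal cone, and $\mathcal X^+,\mathcal Y^+$ for the closed unit neighborhoods of $\mathcal X,\mathcal Y$. The letters $c,C$ denote positive absolute constants, and $a\lesssim b$ means $a\le Cb$. Throughout, $n\ge2$.

**Assumption 1 (Main Settings).** The sets $\mathcal X$ and $\mathcal Y$ are nonempty compact convex subsets of the unit balls. For every $\xi$, on $\mathcal X^+\times\mathcal Y^+$:

- $f(\cdot,\cdot;\xi)$ is concave in $y$;
- $\nabla f(\cdot,\cdot;\xi)$ is $1$-Lipschitz and has norm at most $1$.

Apart from normalization, this is the NC-C assumption of Zhang et al. (2022), imposed on a neighborhood of the feasible set. NC-SC problems are included.

For $u\in\mathbb R^{d'}$, the *tilted primal function* is

$$\Psi_u(x)\triangleq\max_{y\in\mathcal Y}\{F(x,y)+\langle u,y\rangle\},$$

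so that $\Psi_0=\Phi$. Fix $\lambda=1/2$. For a primal function $\Psi$, the Moreau envelope is $\Psi^\lambda(x)=\min_{z\in\mathcal X}\{\Psi(z)+\|z-x\|^2\}$, and the minimizer is denoted $\mathrm{prox}_{\lambda\Psi}(x)$.

**Lemma 1 (Properties of Primal Functions).** *Let $\Psi$ be $\Phi_S$ or $\Psi_u$. Then $\Psi$ is $1$-weakly convex, and for $x\in\mathcal X$ the set $\partial\Psi(x)$ consists of the $x$-gradients of the objective at its maximizers. The map $\mathrm{prox}_{\lambda\Psi}$ is $2$-Lipschitz. Its value $\hat x$ at $x$ is characterized by $2(x-\hat x)\in\partial\Psi(\hat x)+\mathcal N_{\mathcal X}(\hat x)$, and $\nabla\Psi^\lambda(x)=2(x-\hat x)$.*

These facts are standard (Davis and Drusvyatskiy, 2019; Lin et al., 2020). The convex hull in Danskin's formula can be dropped by Lemma 2(b) in Appendix A.

**Definition 1 (Backward Generalization Error).**

$$\mathrm{BE}(S)\triangleq\sup_{x\in\mathcal X}\ \sup_{g\in\partial\Phi_S(x)}\ \min_{u\in\mathbb R^{d'}}\big\{\|u\|+\mathrm{dist}(g,\partial\Psi_u(x))\big\}.$$

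The two terms are the sizes of the tilts in $y$ and in $x$ that make $g$ an exact population subgradient at $x$.

**Performance Measurement.** The population game-stationarity residual of $x\in\mathcal X$ is

$$\mathrm{GS}(x)\triangleq\min_{y\in\mathcal Y}\big\{\|x-\mathrm{proj}_{\mathcal X}(x-\nabla_xF(x,y))\|+\|y-\mathrm{proj}_{\mathcal Y}(y+\nabla_yF(x,y))\|\big\}.$$

To pass from backward to forward error, we use the *tilt condition number*

$$\kappa_{\rm tilt}\triangleq\sup_{x\in\mathcal X,\ u\ne0}\frac{\|\nabla\Psi_u^\lambda(x)-\nabla\Phi^\lambda(x)\|}{\|u\|}\in[0,\infty].$$

It depends only on the population problem.

## 3 Backward Error and Generalization

### 3.1 NC-C Stochastic Minimax Optimization

**Theorem 1 (Backward Error, NC-C).** *Under Assumption 1, for every $\beta\in(0,1)$, with probability at least $1-\beta$,*

$$\mathrm{BE}(S)\le C\left(n^{-3/8}+\sqrt{\frac{d\log n+\log(1/\beta)}{n}}\right).$$

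Up to the logarithm, the bound is $\sqrt{(d+n^{1/4})/n}$. A maximizer of any dimension thus costs at most as much as $n^{1/4}$ extra primal parameters. The proof is in Appendix B.

**Proof Sketch.**

**Step 1:** A net reduces the claim to a single pair $(x,g)$. We condition on the possibly rare event that some empirical near-maximizer $Y$ at $x$ has $x$-gradient close to $g$.

**Step 2:** We erase about $m$ samples and let $\tilde Y$ be the conditional mean of $Y$ given what remains. By a martingale argument, revealing one erased sample moves $\tilde Y$ by only about $m^{-1/2}$. This adapts the pinning lemma (Montanari, 2008; Raghavendra and Tan, 2012) and is related to the stability of bagging (Soloff et al., 2024).

**Step 3:** We show that this averaging costs only about $m/n^{3/2}$ in objective value, even on the rare event. To achieve this, we let the erasure probabilities depend on $Y$ through an exponential family. The cost then appears as one term of a log-likelihood ratio, which a universal coding bound controls.

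**Step 4:** Smoothness and concavity turn this cost into an error of $\sqrt m/n^{3/4}$ in both partial gradients. After reweighting, the erased samples serve both as a subsample of $S$ and as nearly fresh draws from $P$. This relates $\nabla F_S(x,Y)$ to $\nabla F(x,\tilde Y)$. The errors $m^{-1/2}$ and $\sqrt m/n^{3/4}$ balance at $m=n^{3/4}$. ∎

### 3.2 Generalization of Arbitrary Algorithms

**Corollary 1 (Algorithm-Agnostic Generalization).** *Under Assumption 1, for every $S$ and every $x\in\mathcal X$,*

$$\mathrm{GS}(x)\le3\|\nabla\Phi_S^\lambda(x)\|+\mathrm{BE}(S),\qquad\|\nabla\Phi_S^\lambda(x)-\nabla\Phi^\lambda(x)\|\le\max\{2,\kappa_{\rm tilt}\}\,\mathrm{BE}(S).$$

*In particular, $n=\tilde{\mathcal O}(d\epsilon^{-2})+\mathcal O(\epsilon^{-8/3})$ samples ensure that every algorithm with $\mathbb E\|\nabla\Phi_S^\lambda(\mathcal A_x(S))\|\le\epsilon$ satisfies $\mathbb E\,\mathrm{GS}(\mathcal A_x(S))\le4\epsilon$.*

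The proof is in Appendix C. When $\kappa_{\rm tilt}=\mathcal O(1)$, the second inequality improves the uniform convergence rate from $\tilde{\mathcal O}((d/n)^{1/4})$ to $\tilde{\mathcal O}(\sqrt{d/n})+\mathcal O(n^{-3/8})$. The scalar example of Section 1 shows that such an improvement needs some assumption on conditioning.

## 4 Lower Bounds

### 4.1 The Cost of a High-Dimensional Maximizer

**Theorem 2 (Lower Bounds).** *There are instances satisfying Assumption 1 with the following properties.*

*(a) For every $n$, there is an instance with $d=1$, $d'\le Cn^{5/2}$ and $F(x,y)=c_1x^2+F_2(y)$, where $c_1>0$ is an absolute constant. In particular, $\kappa_{\rm tilt}=0$. Each $f(\cdot,\cdot;\xi)$ is strongly convex in $x$ and $cn^{-3/4}$-strongly concave in $y$. With probability at least $1-e^{-cn}$, the unique stationary point $x_S$ of $\Phi_S$ on $\mathcal X$ satisfies*

$$\mathrm{BE}(S)\ge\mathrm{GS}(x_S)\ge cn^{-3/8},\qquad|\nabla\Phi^\lambda(x_S)|\ge cn^{-3/8}.$$

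*(b) For every $d\le n$, there is an instance in which, with probability at least $c$, some stationary point $x_S$ of $\Phi_S$ satisfies $\mathrm{BE}(S)\ge\mathrm{GS}(x_S)\ge c\sqrt{d/n}$.*

Part (b) is the usual lower bound for minimization and is included for completeness. Together, the two parts show that Theorem 1 and the sample size in Corollary 1 are tight up to logarithms. They concern solutions of (2), and not arbitrary estimators. The proof is in Appendix D.

**Proof Sketch.**

**Step 1:** The vertices of $\mathcal Y$ are the pairs $(a/\sqrt n,v_a)$ for $a\in\{\pm1\}^n$, where changing one sign moves the unit vector $v_a$ by about $\delta$. A linear term favors a vertex $a^*$ determined by the sample, and charges at least $n^{-3/2}$ per wrong sign.

**Step 2:** The loss tests each sign through the distances from $v$ to two convex hulls. These tests contribute order $\delta$ to the empirical $x$-gradient and nothing to the population $x$-gradient. They change the objective by only $\mathcal O(\delta^2)$.

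**Step 3:** To defeat the tests, the maximizer must mix vertices with about $\delta^{-2}$ wrong signs. This is unprofitable when $\delta^{-2}n^{-3/2}\gg\delta^2$, which allows $\delta$ of order $n^{-3/8}$. ∎

### 4.2 Comparing with Uniform Convergence and Stability Arguments

1. Keeping the empirical maximizer as the dual point gives $\mathrm{BE}(S)\le\sqrt2\sup_{x,y}\|\nabla F-\nabla F_S\|=\tilde{\mathcal O}(\sqrt{(d+d')/n})$. Hence Theorem 2(a) requires $d'$ to grow polynomially with $n$.

2. Subtracting $\frac\nu2\|y\|^2$ moves proximal points by $\mathcal O(\sqrt\nu)$ and makes the maximizer $\mathcal O(1/(\nu n))$-uniformly stable (Zhang et al., 2022). The tail bound of Nguyen-Cung and Nguyen (2026) and a net over $\mathcal X$ then give the residual $\tilde{\mathcal O}(\sqrt\nu+d/(\nu n)+\sqrt{d/n})$. Optimizing $\nu$ yields the rate $(d/n)^{1/3}$ in Table 1.

3. For NC-SC problems with condition number $\kappa$, the forward bound of Zhang et al. (2022) is $\tilde{\mathcal O}(\kappa\sqrt{d/n})$. Our backward bound is free of $\kappa$, and it is attained already at $\kappa=\mathcal O(n^{3/4})$.

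## 5 Conclusion and Future Directions

The generalization error of the primal gradient has two sources: conditioning of the population problem and overfitting. The backward error measures the second, and its worst-case order is $\sqrt{d/n}+n^{-3/8}$ up to a logarithm. We have not determined the sharp rate for intermediate values of $\kappa$ or $d'$. The dual point in our proof also depends on $P$, and we do not know whether an equally good one can be computed efficiently from $S$ alone.

## Appendix A. Additional Definitions and Tools

For a differentiable convex function $h$, write $D_h(y,y')=h(y)-h(y')-\langle\nabla h(y'),y-y'\rangle$.

**Lemma 2 (Gradients Are Nearly Affine Where the Loss Is).** *Let $\phi(x,y)$ have the properties required of $f$ in Assumption 1. Fix $x\in\mathcal X$ and put $h=-\phi(x,\cdot)$.*

*(a) For $y,y'\in\mathcal Y$, we have $\|\nabla h(y)-\nabla h(y')\|^2\le3D_h(y,y')$.*

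*(b) If $Y$ is a random point of $\mathcal Y$ and $J=\mathbb Eh(Y)-h(\mathbb EY)$, then $\|\mathbb E\nabla\phi(x,Y)-\nabla\phi(x,\mathbb EY)\|\lesssim\sqrt J$.*

*(c) For $y^*\in\mathcal Y$, a unit vector $e\in\mathbb R^d$ and $s\in(0,1]$, there is an affine function $A$ with $|A(0)|+\|\nabla A\|\le C$ such that*

$$|\langle e,\nabla_x\phi(x,y)\rangle-A(y)|\le s+D_h(y,y^*)/s\quad\text{for all }y\in\mathcal Y.$$

*Proof.* (a) Let $v=\nabla h(y)-\nabla h(y')$. Since $\|v\|\le2$, the point $y-v/2$ lies in $\mathcal Y^+$. Convexity and smoothness give $0\le D_h(y-v/2,y')\le D_h(y,y')-\frac38\|v\|^2$.

(b) For the $y$-gradient, use (a) and the identity $\mathbb ED_h(Y,\mathbb EY)=J$. For the $x$-gradient, fix a unit vector $e$ and let $\psi=\langle e,\nabla_x\phi(x,\cdot)\rangle$. For $s\in(0,1]$, the functions $h^\pm=-\phi(x\pm se,\cdot)$ are convex on $\mathcal Y^+$ and satisfy

$$|h^\pm-h\pm s\psi|\le s^2/2.\tag{4}$$

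Jensen's inequality for $h^+$ and $h^-$ gives $|\mathbb E\psi(Y)-\psi(\mathbb EY)|\le J/s+s$. Since $J\le1$, optimizing over $s$ gives the bound $2\sqrt J$.

(c) Let $\ell$ be the affine function tangent to $h$ at $y^*$, and put $D=h-\ell\ge0$. Define the convex function $\overline\psi=(h^--\ell)/s+s/2$ and the concave function $\underline\psi=-(h^+-\ell)/s-s/2$. By (4),

$$\psi-D/s-s\le\underline\psi\le\overline\psi\le\psi+D/s+s\quad\text{on }\mathcal Y^+.$$

The separation theorem gives an affine $A$ between $\underline\psi$ and $\overline\psi$. On the ball of radius $s$ around $y^*$ we have $D\le s^2/2$, so $|A-\psi(y^*)|\le5s/2$ there. This bounds the coefficients of $A$. ∎

**Lemma 3 (Comparison of Jensen Gaps; Dragomir, 2006).** *For a nonzero finite measure $\mu$ on $\mathcal Y$ with barycenter $\bar\mu$, and a differentiable convex $h$, let $\mathcal J_h(\mu)=\int(h-h(\bar\mu))\,d\mu$. If $\mu\le a\mu'$, then $\mathcal J_h(\mu)\le a\mathcal J_h(\mu')$.*

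*Proof.* This follows from the identity $\mathcal J_h(\mu)=\min_{z\in\mathcal Y}\int D_h(y,z)\,d\mu(y)$. ∎

The next lemma uses the passage from regret bounds to tail bounds of Rakhlin and Sridharan (2017).

**Lemma 4 (A Uniform Exponential Bound).** *Let $Z_1,\dots,Z_n$ be i.i.d., and let $\Theta$ be a compact convex subset of a Euclidean space with diameter at most $a$. Suppose that $\ell(\cdot,z)$ is convex with gradients bounded by $b$, and that $\mathbb Ee^{-\ell(\theta,Z_1)}\le1$ for all $\theta\in\Theta$. Then*

$$\mathbb E\sup_{\theta\in\Theta}e^{-\sum_i\ell(\theta,Z_i)}\le e^{ab\sqrt n}.$$

*Proof.* Online gradient descent (Zinkevich, 2003) with step $a/(b\sqrt n)$ produces points $\theta_i\in\Theta$, each depending only on $Z_1,\dots,Z_{i-1}$, such that $\sum_i\ell(\theta_i,Z_i)\le\min_\theta\sum_i\ell(\theta,Z_i)+ab\sqrt n$. Successive conditioning gives $\mathbb Ee^{-\sum_i\ell(\theta_i,Z_i)}\le1$. ∎

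## Appendix B. Proof of Theorem 1

The main work is the following statement about a single pair $(x,g)$.

**Proposition 1.** *Let Assumption 1 hold, with $P$ finitely supported. Fix $x\in\mathcal X$, $g\in\mathbb R^d$ and $\epsilon\in[n^{-3/8},1]$ such that $p\triangleq n\epsilon^2\ge d$. Let $E$ be the event that some $y\in\mathcal Y$ satisfies*

$$F_S(x,y)\ge\Phi_S(x)-1/n,\qquad\|\nabla_xF_S(x,y)-g\|\le\epsilon.\tag{5}$$

*If $P^n(E)\ge e^{-p}$, then some $\bar y\in\mathcal Y$ satisfies*

$$\|\nabla_xF(x,\bar y)-g\|+\mathrm{dist}\big(\nabla_yF(x,\bar y),\mathcal N_{\mathcal Y}(\bar y)\big)\lesssim\epsilon.\tag{6}$$

*Proof of Theorem 1.* Set

$$p=n^{1/4}+2d\log(12n)+\log(1/\beta),\qquad\epsilon=\sqrt{p/n},\qquad\rho=1/(4n).$$

Since $\mathrm{BE}(S)\le2$, we may assume $\epsilon\le1$.

By the Arzelà–Ascoli theorem, we can round each $\xi$ to one of finitely many representatives while changing $\nabla f$ by at most $\rho$ uniformly. Let $F'$ and $F_S'$ be the rounded objectives. Take $\rho$-nets of $\mathcal X$ and of the unit ball of $\mathbb R^d$, giving at most $(12n)^{2d}$ pairs $(x_0,g_0)$. Each pair defines an event $E$ for the rounded problem. With probability at least $1-\beta$, no such event of probability below $e^{-p}$ occurs. Assume this from now on.

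Let $x\in\mathcal X$ and $g=\nabla_xF_S(x,y)$, where $y$ maximizes $F_S(x,\cdot)$. Let $x_0$ and $g_0$ be the nearest net points. The function $F_S(x,\cdot)-F'_S(x_0,\cdot)$ is $2\rho$-Lipschitz, so $y$ maximizes $F_S'(x_0,\cdot)$ up to $4\rho=1/n$. Also $\|\nabla_xF_S'(x_0,y)-g_0\|\le3\rho\le\epsilon$. Thus the event for $(x_0,g_0)$ occurs, and so it has probability at least $e^{-p}$.

Proposition 1 gives (6) for $(F',x_0,g_0)$. Hence (6) holds for $(F,x,g)$, at an extra cost of $\mathcal O(\rho)$. Choose $u$ with $\|u\|\lesssim\epsilon$ and $\nabla_yF(x,\bar y)+u\in\mathcal N_{\mathcal Y}(\bar y)$. By concavity, $\bar y$ maximizes $F(x,\cdot)+\langle u,\cdot\rangle$, so $\nabla_xF(x,\bar y)\in\partial\Psi_u(x)$. Therefore $\mathrm{BE}(S)\lesssim\epsilon$. ∎

The rest of this appendix proves Proposition 1.

### B.1 Conditioning

From now on, $S$ has law $P^n(\cdot\mid E)$, and $Y=Y(S)$ is a point satisfying (5). For a function $\varphi_\xi$ of $\xi$, write $P\varphi$ for its population mean, $P_S\varphi$ for its empirical mean, and $\varphi_i$ for $\varphi_{\xi_i}$.

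By Jensen's inequality, every function $W$ of $S$ satisfies

$$\mathbb EW\le p+\log\mathbb E_{P^n}e^W.\tag{7}$$

If $\varphi$ is vector-valued with $\|\varphi_\xi\|\le C$, then $\mathbb E_{P^n}\|(P_S-P)\varphi\|\lesssim n^{-1/2}$. McDiarmid's inequality then gives $\mathbb E_{P^n}\exp(cn\|(P_S-P)\varphi\|^2)\le2$. Since $d\le p$, it follows from (7) that for any family of at most $5^d+1$ such functions,

$$\mathbb E\max_\varphi\|(P_S-P)\varphi\|\lesssim\epsilon.\tag{8}$$

Put $h_\xi=-f(x,\cdot;\xi)$, with population mean $h$ and empirical mean $h_S$. Let $y^*$ minimize $h$ over $\mathcal Y$, and define

$$\zeta_\xi=\nabla h_\xi(y^*)-\nabla h(y^*),\qquad\Sigma=P\zeta\zeta^\top,\qquad D_\xi(y)=D_{h_\xi}(y,y^*).$$

Then $P\zeta=0$ and $\|\zeta_\xi\|\le2$. We have $h_S(Y)\le h_S(y^*)+1/n$ and $\langle\nabla h(y^*),Y-y^*\rangle\ge0$, so $P_SD(Y)\le1/n+2\|P_S\zeta\|$. By (8),

$$\mathbb E\,P_SD(Y)\lesssim\epsilon.\tag{9}$$

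Set $\eta=e^{-5}\min\{1,\epsilon^2\sqrt n\}$ and $m=\eta n$. The condition $n^{-3/8}\le\epsilon\le1$ gives

$$\frac1m\lesssim\epsilon^2,\qquad\frac{p+\sqrt n}n\lesssim\frac pm\lesssim\epsilon^{4/3},\qquad\eta\sqrt n+\sqrt{m\epsilon}+1+\log n\lesssim p.\tag{10}$$

### B.2 The Erasure Process

For $y\in\mathcal Y$, define

$$\Lambda(y)=\log Pe^{\langle\zeta,y\rangle},\qquad w_y(\xi)=e^{\langle\zeta_\xi,y\rangle-\Lambda(y)}\in[e^{-4},e^2].$$

Then $w_yP$ is a probability measure, under which $\zeta$ has mean $\nabla\Lambda(y)$ and covariance $\nabla^2\Lambda(y)$. Writing $\|v\|_\Sigma^2=v^\top\Sigma v$, we obtain on $\mathcal Y$

$$\nabla^2\Lambda\succeq e^{-4}\Sigma,\qquad|\Lambda(y)-\Lambda(y')|\lesssim\|y-y'\|_\Sigma.\tag{11}$$

The expansion $e^{\langle a,b\rangle}=\sum_k\langle a^{\otimes k},b^{\otimes k}\rangle/k!$ gives a representation

$$w_y(\xi)=\langle\theta_y,\chi_\xi\rangle,\qquad\|\theta_y\|,\|\chi_\xi\|\le C.\tag{12}$$

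We may take it to be finite-dimensional by projecting $\theta_y$ onto the span of the $\chi_\xi$.

Given $S$, put each index $i$ into a set $I_0$ independently with probability $\eta w_Y(\xi_i)$, which is at most $1/2$. Let $\tau_1,\dots,\tau_n$ be independent uniform clocks on $[0,1]$, independent of $(S,I_0)$. An erased sample is revealed when its clock rings. Define

$$I_t=\{i\in I_0:\tau_i>t\},\qquad\omega_t=\big(I_0,I_t,(\xi_i)_{i\notin I_t}\big),\qquad Y_t=\mathbb E[Y\mid\omega_t].$$

For $i\in I_t$, let $Q_{t,i}$ be the conditional law of $\xi_i$ given $\omega_t$, and let $Y_{t,i}=\mathbb E[Y\mid\omega_t,\xi_i]$.

The clocks carry no information about $(S,I_0)$. Hence the conditional law of $S$ given the history depends only on the current state $\omega_t$. In particular, $Y_t$ is a martingale that jumps to $Y_{\tau_i-,i}$ at time $\tau_i$, and $Y_t=Y$ once $I_t$ is empty.

The law of $(S,\omega_{\tau_i-})$ given $\tau_i=t$ equals the law of $(S,\omega_t)$ given $\tau_i>t$. Therefore, for any function $a$,

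$$\mathbb E\sum_{i\in I_0}a(\omega_{\tau_i-},i,S)=\int_0^1\mathbb E\sum_{i\in I_t}a(\omega_t,i,S)\,\frac{dt}{1-t}.\tag{13}$$

We track five quantities:

$$\begin{aligned}
\Pi(t)&=\mathbb E\sum_{i\in I_t}\|Y_{t,i}-Y_t\|^2,&K(t)&=\mathbb E\sum_{i\in I_t}\mathrm{KL}(Q_{t,i}\,\|\,w_{Y_t}P),\\
V(t)&=\mathbb E\big[|I_t|\,(\Lambda(Y)-\Lambda(Y_t))\big],&J(t)&=\mathbb E\sum_{i\notin I_t}(h_i(Y)-h_i(Y_t)),\\
U(t)&=\mathbb P(I_t\ne\emptyset)+n\,\mathbb E[h_S(Y_t)-h_S(Y)].
\end{aligned}$$

All five are nonnegative. For $V$ and for each term of $J$, this is Jensen's inequality given $\omega_t$. For $U$, it follows from (5) and the fact that $Y_t=Y$ when $I_t=\emptyset$.

**Lemma 5 (A Good Erasure Level).** *There is $t\in[0,1/2]$ such that $\Pi(t)\lesssim1$ and $K(t)+V(t)+J(t)+U(t)\lesssim p$. For this $t$, we also have $\mathbb E\sum_{i\in I_t}D_i(Y_t)\lesssim m\epsilon$.*

*Proof.* Orthogonality of martingale increments and (13) give

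$$\int_0^1\Pi(t)\,\frac{dt}{1-t}=\mathbb E\|Y-Y_0\|^2\le1.\tag{14}$$

*A coding bound.* Encode $\omega_0$ by the string $Z$, where $Z_i=*$ for $i\in I_0$ and $Z_i=\xi_i$ otherwise. Let $\Theta$ be the closed convex hull of $\{\theta_y:y\in\mathcal Y\}$. For $\theta\in\Theta$, define a probability vector by

$$r_\theta(*)=\eta,\qquad r_\theta(\xi)=(1-\eta\langle\theta,\chi_\xi\rangle)P(\xi).$$

Let $r_\circ(*)=\eta$ and $r_\circ(\xi)=(1-\eta)P(\xi)$. The loss $-\log(r_\theta(z)/r_\circ(z))$ is convex in $\theta$, with gradients bounded by $C\eta$. Lemma 4, applied to i.i.d. draws from $r_\circ$, gives

$$\sum_{z_1,\dots,z_n}\sup_{\theta\in\Theta}\prod_ir_\theta(z_i)\le e^{C\eta\sqrt n}\le e^{Cp}.$$

Normalizing the summands, as in Shtarkov (1987), gives a probability law $R$ such that $\prod_ir_\theta(z_i)\le e^{Cp}R(z)$ for all $\theta$ and $z$.

*An entropy inequality.* The joint mass function of $(S,I_0)$ satisfies

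$$\mathbb P(S,I_0)\le e^p\prod_{i=1}^nr_{\theta_Y}(Z_i)\prod_{i\in I_0}w_Y(\xi_i)P(\xi_i)\le e^{Cp}R(Z)\prod_{i\in I_0}w_Y(\xi_i)P(\xi_i).$$

By the chain rule in the order of the clocks, the left side equals $\mathbb P(Z)\prod_{i\in I_0}Q_{\tau_i-,i}(\xi_i)$. Take logarithms and expectations, and drop the nonnegative term $\mathbb E\log(\mathbb P(Z)/R(Z))$. This gives

$$\mathbb E\sum_{i\in I_0}\log\frac{Q_{\tau_i-,i}(\xi_i)}{w_Y(\xi_i)P(\xi_i)}\le Cp.$$

Now apply (13) and the identity

$$\log\frac{w_{Y_t}(\xi_i)}{w_Y(\xi_i)}=\langle\zeta_i,Y_t-Y\rangle+\Lambda(Y)-\Lambda(Y_t).$$

With $T(t)=\mathbb E\sum_{i\in I_t}\langle\zeta_i,Y_t-Y\rangle$, we obtain

$$\int_0^1\big(K(t)+T(t)+V(t)\big)\frac{dt}{1-t}\le Cp.\tag{15}$$

*A lower bound on $T$.* Let $\Gamma(t)=\mathbb E\sum_{i\in I_t}(D_i(Y_t)-D_i(Y))$. For $i\in I_t$, expand

$$h_i(Y_t)-h_i(Y)=\langle\nabla h(y^*)+\zeta_i,Y_t-Y\rangle+D_i(Y_t)-D_i(Y).$$

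The term containing $\nabla h(y^*)$ has mean zero given $\omega_t$. Hence $n\,\mathbb E[h_S(Y_t)-h_S(Y)]=T+\Gamma-J$, that is,

$$T(t)=U(t)+J(t)-\Gamma(t)-\mathbb P(I_t\ne\emptyset).\tag{16}$$

Jensen's inequality given $(\omega_t,\xi_i)$ and (9) give

$$\mathbb E\sum_{i\in I_t}D_i(Y_{t,i})\le\mathbb E\sum_{i\in I_t}D_i(Y)\lesssim(1-t)m\epsilon.\tag{17}$$

By smoothness and Lemma 2(a),

$$D_i(Y_t)-D_i(Y_{t,i})\le\sqrt{3D_i(Y_{t,i})}\,\|Y_t-Y_{t,i}\|+\tfrac12\|Y_t-Y_{t,i}\|^2.$$

Combining this with (17), Cauchy–Schwarz and (10) yields

$$\Gamma(t)\le C\sqrt{(1-t)m\epsilon\,\Pi(t)}+\tfrac12\Pi(t)\le Cp\,\big(1-t+\Pi(t)\big).\tag{18}$$

Finally, $\mathbb P(I_t\ne\emptyset)\le\min\{1,n(1-t)\}$, and the integral of this bound against $dt/(1-t)$ is $1+\log n\lesssim p$. Substituting (16) and (18) into (15) and using (14), we find

$$\int_0^1(K+V+J+U+p\Pi)(t)\,\frac{dt}{1-t}\lesssim p.$$

The integrand is nonnegative, so a suitable $t\le1/2$ exists. The last assertion follows from (17), (18) and $p\lesssim m\epsilon$. ∎

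Fix this $t$. Abbreviate $I=I_t$, $\omega=\omega_t$, $\tilde Y=Y_t$, $Y^i=Y_{t,i}$, $Q_i=Q_{t,i}$ and $m'=(1-t)m$. Given $S$, the events $\{i\in I\}$ are independent and have probabilities $(m'/n)w_Y(\xi_i)$. In particular, $\mathbb E|I|\lesssim m$.

### B.3 From Retained Samples to Erased Samples

**Lemma 6.** *For $i\in I$, let $J_i=\mathbb E[h_i(Y)\mid\omega,\xi_i]-h_i(Y^i)$. Then*

$$\mathbb E\sum_{i\in I}J_i\lesssim m\epsilon^2,\qquad\mathbb E\sum_{i\in I}\Big(\frac1{w_Y(\xi_i)}-\frac1{w_{\tilde Y}(\xi_i)}\Big)^2\lesssim p.$$

*Proof.* Fix $i$. Condition on $\xi_i$ and on the part of $\omega$ that concerns the other indices, and let $\mu$ be the conditional law of $Y$. Restricting to the events $\{i\in I\}$ and $\{i\notin I_0\}$ gives the measures

$$\mu_1(dy)=(1-t)\eta w_y(\xi_i)\,\mu(dy),\qquad\mu_0(dy)=(1-\eta w_y(\xi_i))\,\mu(dy).$$

The barycenter of $\mu_1$ is the value of $Y^i$ on the first event, and the barycenter of $\mu_0$ is the value of $\tilde Y$ on the second. Since $\mu_1\le C\eta\mu_0$, Lemma 3 shows that for any differentiable convex functions $\varphi_\xi$,

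$$\mathbb E\sum_{i\in I}\big(\varphi_i(Y)-\varphi_i(Y^i)\big)\lesssim\eta\,\mathbb E\sum_{i\notin I_0}\big(\varphi_i(Y)-\varphi_i(\tilde Y)\big).\tag{19}$$

For $\varphi_\xi=h_\xi$, the right side is at most $\eta J(t)\lesssim\eta p=m\epsilon^2$. This is the first claim.

For the second claim, let $\Delta=Y-\tilde Y$. By (11), $\mathbb E[|I|\,\|\Delta\|_\Sigma^2]\lesssim V(t)\lesssim p$. Chebyshev's inequality given $S$ shows that $\mathbb P(|I|<cm)\lesssim1/m$. Hence $\mathbb E\|\Delta\|_\Sigma^2\lesssim p/m$.

Apply Lemma 4 under $P^n$, with

$$\Theta=\{\theta\succeq0:\operatorname{tr}\theta\le1/4\},\qquad\ell(\theta,\xi)=2\operatorname{tr}(\theta\Sigma)-\zeta_\xi^\top\theta\zeta_\xi.$$

Its hypothesis holds because $e^a\le1+2a$ on $[0,1]$. Using (7), and evaluating at $\theta=\Delta\Delta^\top/16$, we get

$$\mathbb E\,P_S\langle\zeta,\Delta\rangle^2\le2\,\mathbb E\|\Delta\|_\Sigma^2+C(p+\sqrt n)/n\lesssim p/m.$$

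Now (19) with $\varphi_\xi=\langle\zeta_\xi,\cdot\rangle^2$ gives

$$\mathbb E\sum_{i\in I}\langle\zeta_i,Y-Y^i\rangle^2\lesssim m\,\mathbb E\,P_S\langle\zeta,\Delta\rangle^2\lesssim p.$$

Since $\Pi(t)\lesssim1$, it follows that $\mathbb E\sum_{i\in I}\langle\zeta_i,\Delta\rangle^2\lesssim p$. The claim follows because, by (11),

$$|1/w_Y(\xi_i)-1/w_{\tilde Y}(\xi_i)|\lesssim|\langle\zeta_i,\Delta\rangle|+\|\Delta\|_\Sigma.\qquad∎$$

### B.4 The Population Gradient at the Averaged Maximizer

**Lemma 7.** $\ \mathbb E\big\|\nabla F(x,\tilde Y)-\mathbb E[\nabla F_S(x,Y)\mid\omega]\big\|\lesssim\epsilon.$

*Proof.* Let $\mathcal E$ be a $1/2$-net of the unit sphere of $\mathbb R^d$ with at most $5^d$ points. For $k\in\{0\}\cup\mathcal E$, define a test function $\psi_\xi^k$ and an affine approximation $A^k_\xi$ as follows.

- For $k=0$, let $\psi^0_\xi=\nabla_yf(x,\cdot;\xi)$, and let $A_\xi^0$ be the constant $\psi_\xi^0(y^*)$.
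- For $k=e\in\mathcal E$, let $\psi_\xi^e=\langle e,\nabla_xf(x,\cdot;\xi)\rangle$, and take $A_\xi^e$ from Lemma 2(c) with $s=\epsilon^{1/3}$.

The remainders $N_\xi^k=\psi_\xi^k-A_\xi^k$ are bounded by $C$ and are $C$-Lipschitz on $\mathcal Y$. Boundedness and Lemma 2(a),(c) give

$$\max_k\|N_\xi^k(y)\|^2\lesssim b_\xi(y)\triangleq\epsilon^{2/3}+\epsilon^{-1/3}D_\xi(y).$$

By (9), (17) and Lemma 5,

$$m\,\mathbb E\,P_Sb(Y)+\mathbb E\sum_{i\in I}b_i(Y)+\mathbb E\sum_{i\in I}b_i(\tilde Y)\lesssim m\epsilon^{2/3}.\tag{20}$$

Write $X^k\approx W^k$ if $\mathbb E\max_k\|X^k-W^k\|\lesssim m\epsilon$. This relation is preserved by conditional expectation. By (10), any error of order $\sqrt{pm\epsilon^{2/3}}+p+\sqrt m$ is $\mathcal O(m\epsilon)$. We suppress $k$ and make five comparisons.

**(i)** $m'P_SN(Y)\approx\sum_{i\in I}N_i(Y)/w_Y(\xi_i)$.

Given $S$, the difference is a sum of independent, centered, bounded terms whose total variance is $\mathcal O(mP_Sb(Y))$. For $k=0$, use this variance bound. For the scalar tests, Bernstein's maximal inequality bounds the conditional expected maximum by $C(\sqrt{d\,mP_Sb(Y)}+d)$. Conclude with (20) and $d\le p$.

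**(ii)** $\sum_{i\in I}N_i(Y)/w_Y(\xi_i)\approx\sum_{i\in I}N_i(Y)/w_{\tilde Y}(\xi_i)$.

By Cauchy–Schwarz, (20) and Lemma 6, the error is $\mathcal O(\sqrt{pm\epsilon^{2/3}})$.

**(iii)** $\mathbb E\big[\sum_{i\in I}N_i(Y)/w_{\tilde Y}(\xi_i)\mid\omega\big]\approx\sum_{i\in I}Q_i\big[N(\tilde Y)/w_{\tilde Y}\big]$.

Affine functions commute with expectation. So Lemma 2(b) and the Lipschitz bound give, for every $k$,

$$\big\|\mathbb E[N_i(Y)\mid\omega,\xi_i]-N_i(\tilde Y)\big\|\lesssim\sqrt{J_i}+\|Y^i-\tilde Y\|.$$

By Cauchy–Schwarz and Lemmas 5 and 6, the expected sum over $i\in I$ is $\mathcal O(m\epsilon+\sqrt m)$.

**(iv)** $\sum_{i\in I}Q_i[N(\tilde Y)/w_{\tilde Y}]\approx|I|\,PN(\tilde Y)$.

Let $\nu=w_{\tilde Y}P$ and $K_i=\mathrm{KL}(Q_i\|\nu)$, so that $PN(\tilde Y)=\nu[N(\tilde Y)/w_{\tilde Y}]$. We have

$$\nu-Q_i=(\sqrt\nu-\sqrt{Q_i})^2+2\sqrt{Q_i}(\sqrt\nu-\sqrt{Q_i}),\qquad\sum_\xi\big(\sqrt{\nu(\xi)}-\sqrt{Q_i(\xi)}\big)^2\le K_i.$$

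The $i$-th error is therefore at most $C\big(K_i+\sqrt{K_i\,Q_ib(\tilde Y)}\big)$. By Lemma 5 and (20), the expected sum is $\mathcal O(p+\sqrt{pm\epsilon^{2/3}})$.

**(v)** $|I|\,PN(\tilde Y)\approx m'PN(\tilde Y)$.

Given $S$, the size $|I|$ has mean $m'P_Sw_Y$ and variance $\mathcal O(m)$. By (12) and (8), $\mathbb E|P_Sw_Y-1|\lesssim\mathbb E\|(P_S-P)\chi\|\lesssim\epsilon$.

Take conditional expectations given $\omega$ in (i) and (ii), and chain the five comparisons. This gives

$$m'\,\mathbb E[P_SN(Y)\mid\omega]\approx m'PN(\tilde Y).$$

For the affine parts, applying (8) to their coefficients gives $m'P_SA(Y)\approx m'PA(Y)$, and $\mathbb E[PA(Y)\mid\omega]=PA(\tilde Y)$. Adding the two parts, we obtain

$$m'\,\mathbb E[P_S\psi(Y)\mid\omega]\approx m'P\psi(\tilde Y).$$

The lemma follows because $m'\ge m/2$ and $\|v\|\le2\max_{e\in\mathcal E}\langle e,v\rangle$ for all $v\in\mathbb R^d$. ∎

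### B.5 Completing the Proof of Proposition 1

Lemma 7 and (5) give $\mathbb E\|\nabla_xF(x,\tilde Y)-g\|\lesssim\epsilon$. It remains to control the dual residual.

Since $U(t)\lesssim p$, we have $\mathbb E[h_S(\tilde Y)-\min_{\mathcal Y}h_S]\lesssim\epsilon^2$. If $y_S$ minimizes $h_S$ over $\mathcal Y$, then Lemma 2(a) and first-order optimality give

$$\|\nabla h_S(y)-\nabla h_S(y_S)\|^2\le3\big(h_S(y)-h_S(y_S)\big)\quad\text{for all }y\in\mathcal Y.$$

Applying this at $Y$ and at $\tilde Y$ yields $\mathbb E\|\nabla h_S(Y)-\nabla h_S(\tilde Y)\|\lesssim\epsilon$.

The function $\hat h=\mathbb E[h_S\mid\omega]$ is convex and $1$-smooth. The preceding bounds and Lemma 7 give

$$\mathbb E\|\nabla\hat h(\tilde Y)-\nabla h(\tilde Y)\|\lesssim\epsilon,\qquad\mathbb E\big[\hat h(\tilde Y)-\min_{\mathcal Y}\hat h\big]\lesssim\epsilon^2.$$

Let $\bar Y=\mathrm{proj}_{\mathcal Y}(\tilde Y-\nabla\hat h(\tilde Y))$. The descent lemma gives $\|\bar Y-\tilde Y\|^2\le2(\hat h(\tilde Y)-\min_{\mathcal Y}\hat h)$, so $\mathbb E\|\bar Y-\tilde Y\|\lesssim\epsilon$. Since $\tilde Y-\bar Y-\nabla\hat h(\tilde Y)\in\mathcal N_{\mathcal Y}(\bar Y)$,

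$$\mathrm{dist}\big(-\nabla h(\bar Y),\mathcal N_{\mathcal Y}(\bar Y)\big)\le2\|\bar Y-\tilde Y\|+\|\nabla\hat h(\tilde Y)-\nabla h(\tilde Y)\|.$$

Thus the left side of (6), evaluated at $\bar Y$, has expectation $\mathcal O(\epsilon)$. Some realization $\bar y$ of $\bar Y$ therefore satisfies (6). ∎

## Appendix C. Proof of Corollary 1

Let $\hat x=\mathrm{prox}_{\lambda\Phi_S}(x)$, and choose $g\in\partial\Phi_S(\hat x)$ with $2(x-\hat x)-g\in\mathcal N_{\mathcal X}(\hat x)$. By Definition 1 and Lemma 1, there are $u$ and $y$ such that

$$\nabla_yF(\hat x,y)+u\in\mathcal N_{\mathcal Y}(y),\qquad\|u\|+\|g-g'\|\le\mathrm{BE}(S),\qquad\text{where }g'=\nabla_xF(\hat x,y).$$

Projections are nonexpansive, so $\mathrm{GS}(\hat x)\le2\|x-\hat x\|+\mathrm{BE}(S)$. The function $\mathrm{GS}$ is $4$-Lipschitz, and $\|\nabla\Phi_S^\lambda(x)\|=2\|x-\hat x\|$. This gives the first inequality.

By Lemma 1, $\hat x=\mathrm{prox}_{\lambda\Psi_u}(x+(g'-g)/2)$, and hence $\|\hat x-\mathrm{prox}_{\lambda\Psi_u}(x)\|\le\|g-g'\|$. Therefore

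$$\|\nabla\Phi_S^\lambda(x)-\nabla\Phi^\lambda(x)\|\le2\|g-g'\|+\kappa_{\rm tilt}\|u\|,$$

which gives the second inequality. The sample size follows by integrating the tail bound in Theorem 1. ∎

## Appendix D. Proof of Theorem 2

In both parts, the inequality $\mathrm{BE}(S)\ge\mathrm{GS}(x_S)$ follows from Corollary 1.

### D.1 Part (a)

**The dual set.** Let $\delta=n^{-3/8}/100$. For $a\in\{\pm1\}^n$, define the unit vector

$$\hat v_a=\bigotimes_{j=1}^n\big(\sqrt{1-\delta^2},\ a_j\delta\big).$$

Changing one sign of $a$ moves $\hat v_a$ by $2\delta$. By the Johnson–Lindenstrauss lemma, there are unit vectors $v_a$ in dimension $\mathcal O(n/\delta^4)=\mathcal O(n^{5/2})$ whose pairwise inner products are within $\delta^2/1600$ of those of the $\hat v_a$.

For a probability vector $\mu$ on $\{\pm1\}^n$, write $v_\mu=\sum_a\mu(a)v_a$, and define $\hat v_\mu$ likewise. Squared distances between mixtures are preserved up to $\delta^2/400$, so

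$$\big|\,\|v_\mu-v_{\mu'}\|-\|\hat v_\mu-\hat v_{\mu'}\|\,\big|\le\delta/20.\tag{21}$$

Let $\mathcal X=[-1,1]$ and $\mathcal Y=\mathrm{conv}\{(a/\sqrt n,v_a):a\in\{\pm1\}^n\}$, and write $y=(z,v)$. For $j\in[n]$ and $\sigma\in\{\pm1\}$, put

$$\mathcal C_{j,\sigma}=\mathrm{conv}\{v_a:a_j=\sigma\},\qquad r_{j,\sigma}(v)=\mathrm{dist}(v,\mathcal C_{j,\sigma})/\delta.$$

Setting the $j$-th sign to $\sigma$ throughout a mixture and applying (21) gives

$$r_{j,\sigma}(v_\mu)\le2\mu(a_j\ne\sigma)+1/20.\tag{22}$$

**The loss.** Let $\xi=(j,\sigma)$ be uniform on $[n]\times\{\pm1\}$, and define

$$\begin{aligned}f(x,y;\xi)={}&x^2+\sigma z_j+\frac1{2n}\sum_{k=1}^nz_k-\delta^2\big(\|y\|^2+r_{j,+}^2+r_{j,-}^2\big)\\&+\delta^2\sin(x/\delta)\big(e^{-r_{j,\sigma}^2}-e^{-r_{j,-\sigma}^2}\big).\end{aligned}$$

For $|b|\le1$, the function $r\mapsto r^2+be^{-r^2}$ is nondecreasing and convex on $[0,\infty)$. Indeed, its first two derivatives are $2r(1-be^{-r^2})\ge0$ and $2-2b(1-2r^2)e^{-r^2}\ge0$. Distances to convex sets are convex, so $f$ is $2\delta^2$-strongly concave in $y$ on the whole space. Also $\partial_x^2f\ge1$.

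For smoothness, let $q(v)=v-\mathrm{proj}_{\mathcal C_{j,\sigma}}(v)$, which is $1$-Lipschitz. Then

$$\nabla(\delta^2r_{j,\sigma}^2)=2q,\qquad\nabla\big(\delta^2e^{-r_{j,\sigma}^2}\big)=-2q\,e^{-\|q\|^2/\delta^2}.$$

The second gradient is $2$-Lipschitz and has norm at most $\delta$. It follows that $\nabla f$ is $C$-Lipschitz everywhere, and bounded by $C$ when $|x|\le2$ and $\|y\|\le4$.

Assumption 1 therefore holds after shrinking the $y$-space by a factor of $2$ and multiplying $f$ by a small absolute constant $c_1$. These operations do not change $x_S$, so we analyze $f$ as written. The last term of $f$ is odd in $\sigma$, so $F$ is $x^2$ plus a function of $y$.

**Empirical maximizers.** Write the sample as $(j_i,\sigma_i)_{i\le n}$, and let

$$n_j=\sum_{i:j_i=j}\sigma_i,\qquad a_j^*=\mathrm{sign}(2n_j+1).$$

The expected fraction of indices $j$ drawn exactly once is $(1-1/n)^{n-1}\ge1/e$. By McDiarmid's inequality, $\sum_j|n_j|\ge n/4$ with probability at least $1-e^{-cn}$. Assume this event.

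Fix $x$, and let $y$ maximize $F_S(x,\cdot)$. Represent $y$ by a mixture $\mu$ of the points $(a/\sqrt n,v_a)$, and put $q_j=\mu(a_j\ne a_j^*)$. Compared with the point indexed by $a^*$, the point $y$ loses $n^{-3/2}\sum_j|2n_j+1|q_j$ in the terms linear in $z$. By (22), the remaining terms vary by at most $13\delta^2$ over $\mathcal Y$. Since $|2n_j+1|\ge\max\{1,|n_j|\}$, optimality of $y$ gives

$$\sum_j\max\{1,|n_j|\}\,q_j\le13\delta^2n^{3/2}.\tag{23}$$

Call $j$ *good* if $q_j\le1/10$. For a good index, (22) gives $r_{j,a_j^*}(v_\mu)\le1/4$.

To bound the other distance from below, let $\hat w$ be the unit vector obtained from $\hat v_{a^*}$ by replacing its $j$-th factor with $(\delta,a_j^*\sqrt{1-\delta^2})$. It is orthogonal to every $\hat v_a$ with $a_j=-a_j^*$. With $H$ denoting Hamming distance,

$$\begin{aligned}\langle\hat w,\hat v_\mu\rangle&=2\delta\sqrt{1-\delta^2}\ \mathbb E_{a\sim\mu}\big[\mathbf 1\{a_j=a_j^*\}(1-2\delta^2)^{H(a,a^*)}\big]\\&\ge2\delta\sqrt{1-\delta^2}\,\Big(1-q_j-2\delta^2\sum_kq_k\Big)\ \ge\ 1.6\,\delta.\end{aligned}$$

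The last step uses $2\delta^2\sum_kq_k\le26\delta^4n^{3/2}=26\cdot10^{-8}$, which follows from (23). By (21), $r_{j,-a_j^*}(v_\mu)\ge3/2$. Every good index thus satisfies

$$\gamma_j\triangleq e^{-r^2_{j,a_j^*}}-e^{-r^2_{j,-a_j^*}}\ge e^{-1/16}-e^{-9/4}\ge4/5.$$

The other indices satisfy $\gamma_j\ge-1$, and by (23) their total weight $\sum|n_j|$ is at most $130\delta^2n^{3/2}\le0.013\,n$. Hence $\frac1n\sum_j|n_j|\gamma_j\ge1/10$.

**Conclusion.** We have $a_j^*=\mathrm{sign}(n_j)$ whenever $n_j\ne0$, so

$$\partial_xF_S(x,y)=2x+\delta\cos(x/\delta)\cdot\frac1n\sum_j|n_j|\gamma_j.$$

For $|x|\le\delta/25$, this is at least $-0.08\,\delta+0.1\,\delta\cos(0.04)>0$. The function $\Phi_S$ is strongly convex, so it has a unique stationary point $x_S$, and this point satisfies $|x_S|>\delta/25$.

After rescaling, $\nabla_xF(x,y)=2c_1x$ for every $y$. Both $\mathrm{GS}(x_S)$ and $|\nabla\Phi^\lambda(x_S)|$ are therefore at least a constant multiple of $|x_S|$, and hence at least $cn^{-3/8}$. ∎

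### D.2 Part (b)

Let $\mathcal X$ be the unit ball and $\mathcal Y=\{0\}$. By a volume argument, the ball of radius $1/2$ contains $2^d$ points $x^{(k)}$ at mutual distance at least $1/4$. Let $\varphi(x)=(1-64\|x\|^2)_+^2$, let $\xi$ be uniform on $\{\pm1\}^{2^d}$, and put

$$f(x;\xi)=\gamma x_1-\sum_k\xi_k\varphi(x-x^{(k)}),\qquad\gamma=c_2\sqrt{d/n}.$$

The supports of the bumps have disjoint interiors, so a constant multiple of $f$ satisfies Assumption 1.

For a small absolute constant $c_2$ and $d\le n$, the standard lower bound on binomial tails gives $\mathbb P(\bar\xi_k\ge\gamma)\ge c\,2^{-d}$ for each sample mean $\bar\xi_k$. These events are independent, so with constant probability one of them occurs.

For such a $k$, the value $F_S(x^{(k)})$ is smaller than every value of $F_S$ on the sphere of radius $1/8$ around $x^{(k)}$. Hence $F_S$ has a stationary point $x_S$ inside this sphere. Since $\|x_S\|\le5/8$ and $\nabla F\equiv\gamma e_1$, the rescaled instance has $\mathrm{GS}(x_S)\ge c\sqrt{d/n}$. ∎
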